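# The Area of Shocks and the Size of the Conjugate Set in Optimal Control

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper asks how many conjugate points are needed to produce a shock. It deals with Bolza problems in $\mathbf R^n$ whose Hamiltonian is $C^3$, has a positive definite Hessian in the costate and satisfies uniform growth conditions. The terminal cost is $C^2$, Lipschitz and semiconcave. We prove that the $(n-1)$-dimensional measure of the singular set of the value function, at any given time, is at most a constant times the $(n-1)$-dimensional measure of the space-time set of conjugate points of optimal trajectories. The constant depends on the terminal cost only through its Lipschitz and semiconcavity bounds. For $n\ge2$ it follows that no shock occurs after the initial time when the conjugate set has zero length. Examples show that both exponents, $n-1$ and $1$, are optimal.

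**Key Words:** Hamilton-Jacobi-Bellman equation, Bolza problem, conjugate point, shock, Hausdorff measure, semiconcave function, value function.

**AMS Subject Classification:** 35F21, 35L67, 49K15, 49L25, 28A78

## 1 Introduction

The Hamilton-Jacobi equation

$$-V_t+H(t,x,-V_x)=0,\qquad V(T,\cdot)=\varphi \tag{1}$$

is solved near the final time by the characteristics

$$x'=H_p(t,x,p),\quad -p'=H_x(t,x,p),\qquad x(T)=y,\quad p(T)=-\nabla\varphi(y). \tag{2}$$

A *shock* occurs when two of them reach the same state at the same time with different costates. If $H(t,x,\cdot)$ is the Legendre transform of $L(t,x,\cdot)$, the solution is continued past the shocks by the value function $V(t_0,x_0)$ of the Bolza problem

$$\text{minimize }\int_{t_0}^T L(t,x(t),u(t))\,dt+\varphi(x(T)),\qquad x'=u\in\mathbf R^n,\quad x(t_0)=x_0. \tag{3}$$

Caroff and Frankowska [9] studied, along each characteristic, the Riccati equation

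$$P'+H_{xp}P+PH_{px}+PH_{pp}P+H_{xx}=0,\qquad P(T)=-\varphi''(y), \tag{4}$$

whose blow-up time is the *conjugate point*. Their Corollary 2.5 excludes shocks when no characteristic has a conjugate point. What happens when there are only a few conjugate points? Can a small set of them generate a large shock front?

Let $\Sigma$ be the set of initial data $(t,x)$ having several optimal trajectories. Let $\Gamma$ be the set of $(t,x)$ such that $t$ is conjugate along an optimal trajectory starting from $(t,x)$. Write $\Sigma_t,\Gamma_t$ for their time sections. Under the hypotheses of section 2, which include $H\in C^3$ and $H_{pp}>0$, we prove that

$$\mathcal H^{n-1}(\Sigma_t)\le C\,\mathcal H^{n-1}\big(\Gamma\cap([t,T]\times\mathbf R^n)\big), \tag{5}$$

together with a local version. Two thresholds follow for $n\ge2$. If $\mathcal H^{n-1}(\Gamma)=0$, then $\Sigma\subset\Gamma$ on $]0,T]$. If $\mathcal H^1(\Gamma)=0$, then there are neither shocks nor conjugate points on $]0,T]$. Thus a shock can never be produced by finitely or countably many conjugate points when $n\geq 2$.

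The closest earlier results are one-dimensional. Dafermos [14] analysed the points where shocks are generated, and Tadmor and Tassa [16] bounded the number of shocks by the number of decreasing inflection points of the initial speed. Inequality (5) can be read as a multidimensional form of this count. In higher dimension, Zhao, Tang and Wang [19] described the connected components of the singular set for $H=H(p)$, and the propagation of singularities is studied in [1,5,8].

The estimates of $\Gamma$ that we know are all upper bounds. For smooth data, $\Gamma\setminus\Sigma$ has dimension at most $n-1$ [6], and generic bounds are given in [4]. For the stationary problem with $C^{2,1}$ data, the cut locus has finite measure [15,10], but that bound does not involve $\Gamma$.

One might expect (5) to hold because $\Gamma$ is the edge of the shock front. However, sheets of the front meet along triple junctions, and a complex with such junctions, like Bing's house, need not have a free edge. Weinstein [18] constructed Riemannian cut loci with no conjugate point at all. For Hamiltonians quadratic in $p$, one could try to transport $\Gamma$ along generalized characteristics, which then form a Lipschitz semiflow [8]. That tool is not available for general $H$ (see [11]).

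We therefore construct a flux of area along the shock which is monotone in each of the two costates. This single property controls both the stretching of sheets and their interaction at junctions. We then remove $\Gamma$ by cut-off functions built from a Riccati inequality at a finite scale. Unlike [9], we need $H_{pp}>0$ throughout, and degenerate Hamiltonians are not covered.

Section 2 states the main theorem. Section 3 estimates the area of shocks away from $\Gamma$, and section 4 completes the proof. Section 5 derives the two thresholds and shows that they are sharp.

## 2 Bolza Problem and the Conjugate Set

We denote by $B_r(x)$ the closed ball and impose the following hypotheses.

**H₁)** $H\in C^3([0,T]\times\mathbf R^n\times\mathbf R^n)$. On each set $[0,T]\times\mathbf R^n\times B_r(0)$, $H$ and its derivatives up to order three are bounded, and $H_{pp}$ is uniformly positive definite.

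**H₂)** $H(t,x,p)/|p|\to+\infty$ as $|p|\to\infty$, uniformly in $(t,x)$.

**H₃)** For every $r$ there is $r'$ such that each solution of the Hamiltonian system with $|p|\le r$ at some time extends to $[0,T]$ and satisfies $|p|\le r'$.

**H₄)** $\varphi\in C^2(\mathbf R^n)$, $|\nabla\varphi|\le\ell$ and $\varphi''\le\ell I$.

For instance, H₁)–H₃) hold for every superlinear $H(p)$ of class $C^3$ with $H''>0$. They also hold for Hamiltonians quadratic in $p$ with uniformly positive leading part and coefficients bounded in $C^3$.

We use the following classical facts (see [7, Chapter 6], and [12] for the regularity of minimizers).

a) Problem (3) has a minimizer, and every minimizer is the state component of a solution $(x,p)(\cdot,y)$ of (2). The function $V$ is Lipschitz and satisfies (1) almost everywhere.

b) If a characteristic is optimal on $[t,T]$ and $s>t$, then it is the only optimal one starting from $(s,x(s,y))$, and $\det x_y(s,y)\ne0$ (Jacobi's condition).

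Since $P=p_yx_y^{-1}$ solves (4), the sets of the introduction can be described as follows.

**Definition 2.1** *A point $(t,x)$ belongs to $\Sigma$ if at least two characteristics through it are optimal on $[t,T]$. It belongs to $\Gamma$ if one of the characteristics through it which are optimal on $[t,T]$ satisfies $\det x_y(t,y)=0$.*

Equivalently, $\Sigma_t$ is the set where $V(t,\cdot)$ is not differentiable. Note that $\Sigma_T=\emptyset$.

**Theorem 2.2 (Area of Shocks)** *Assume H₁)–H₄). There exist $c_0,C>0$, depending only on $n,T,H,\ell$, with the following property. Let $0\le t\le s\le T$, $a\in\mathbf R^n$, $r>0$, and*

$$\mathcal C=\{(\tau,x)\mid t\le\tau\le s,\ |x-a|\le r+c_0(\tau-t)\}.$$

*Then*

$$\mathcal H^{n-1}\big(\Sigma_t\cap\{|x-a|<r\}\big)\le C\Big[\mathcal H^{n-1}\big(\Sigma_s\cap B_{r+c_0(s-t)}(a)\big)+\mathcal H^{n-1}(\Gamma\cap\mathcal C)\Big].$$

Taking $s=T$ and $r\to\infty$ gives (5).

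**Until the end of section 4, time is reversed.** We set $w(t,x)=V(T-t,x)$ and $F(t,x,p)=H(T-t,x,-p)$, so that

$$w_t+F(t,x,\nabla w)=0,\qquad w(0,\cdot)=\varphi. \tag{6}$$

We keep the names $\Sigma,\Gamma$ for the reflected sets. The symbols $\nabla$, $\nabla^2$ and the superdifferential $\partial_+$ refer to $x$. The letters $c,C$ denote positive constants depending only on $n,T,H,\ell$.

By H₃), the costates of all characteristics are bounded by some $\rho$. Put $\mathbf B=B_{\rho+1}(0)$, and choose $c_0,\lambda>0$ such that $|F_p|\le c_0$ and $F_{pp}\ge\lambda I$ for $p\in\mathbf B$. The next lemma is standard, and we include its proof to keep track of the constants.

**Lemma 2.3** *There is $\kappa\le C$ such that:*

*i) $w(t,\cdot)$ is $\rho$-Lipschitz and $w(t,\cdot)-\frac\kappa2|\cdot|^2$ is concave.*

*ii) $\Gamma$ and $\Sigma\cup\Gamma$ are closed. Near each point outside $\Gamma$, $w$ is the minimum of finitely many $C^2$ solutions $w_i$ of the equation in (6). Their gradients are pairwise distinct, $|\nabla w_i|<\rho+1$ and $\nabla^2w_i\le(\kappa+1)I$. The optimal characteristics correspond to the indices attaining the minimum.*

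**Proof** — Translate an optimal trajectory by a vector $z$. By H₁) and H₂), $L_{xx}$ is bounded for bounded velocities. Hence $w(t,x+z)\le w(t,x)+\langle p,z\rangle+\frac\kappa2|z|^2$, where $p$ is the costate at $(t,x)$. This gives i).

Limits of optimal characteristics are optimal, so $\Gamma$ is closed. At $(t,x)\notin\Gamma$, the inverse function theorem shows that there are finitely many optimal characteristics. The costs of the characteristics close to them define the $C^2$ solutions $w_i$. Their gradients are the costates, which are distinct. By compactness, every optimal characteristic through a nearby point belongs to one of these families.

By b), $w=w_i$ near the points of the $i$-th characteristic slightly before time $t$. Hence $\nabla^2w_i(t,x)\le\kappa I$, and it remains to shrink the neighborhood. The closedness of $\Sigma\cup\Gamma$ follows from the local representation. $\square$

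## 3 Area of Shocks away from Conjugate Points

Fix $(t,x)$ and omit it from the notation. For $p,q\in\mathbf B$ define

$$v(p,q)=\int_0^1F_p(q+s(p-q))\,ds,\qquad \nu(p,q)=\langle F_p(p)-F_p(q),p-q\rangle^{1/2},$$

$$m=\frac{\nu}{1+K\nu},\qquad M=m\,(1,v)\in\mathbf R^{1+n},\qquad \hat p=(-F(p),p).$$

The constant $K$ is chosen below. The velocity $v$ is Volpert's average [17]. The functions $v,m,M$ are symmetric in $(p,q)$, $c|p-q|\le m\le C|p-q|$, and

$$\langle M(p,q),\hat p-\hat q\rangle=0. \tag{7}$$

**Lemma 3.1 (Monotonicity of the Flux)** *There is $K\le C$ such that for all $q,p_1,p_2\in\mathbf B$*

$$\langle M(p_1,q)-M(p_2,q),\ \hat p_1-\hat p_2\rangle\ge0.$$

**Proof** — Let $v_i,\nu_i,m_i$ be the values at $(p_i,q)$, and put $v_{12}=v(p_1,p_2)$ and $z=p_1-p_2$. We may assume $\nu_1\ge\nu_2$. Since $F(p_1)-F(p_2)=\langle v_{12},z\rangle$, the quantity to be estimated equals

$$m_2\langle v_1-v_2,z\rangle-(m_1-m_2)\langle v_{12}-v_1,z\rangle. \tag{8}$$

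Let $\|\cdot\|$ be the norm defined by $F_{pp}(q)$. The triangle $qp_1p_2$ has diameter at most $C\nu_1$. On it we therefore have

$$\beta^{-1}F_{pp}(q)\le F_{pp}\le\beta F_{pp}(q),\qquad \beta=1+C\nu_1.$$

In particular $\|p-q\|\le\beta^{1/2}\nu(p,q)$ on the triangle. Differentiating $v$ in one of its arguments gives

$$\langle v_1-v_2,z\rangle\ge\frac{\|z\|^2}{2\beta},\qquad |\langle v_{12}-v_1,z\rangle|\le\frac\beta2\|p_2-q\|\,\|z\|\le\frac{\beta^{3/2}}2\nu_2\|z\|.$$

The derivative of $\nu(\cdot,q)$ in the direction $z$ is

$$\frac{\langle F_{pp}(p)(p-q)+F_p(p)-F_p(q),\,z\rangle}{2\nu(p,q)}\le\beta^{3/2}\|z\|.$$

Hence

$$0\le m_1-m_2=\frac{\nu_1-\nu_2}{(1+K\nu_1)(1+K\nu_2)}\le\frac{\beta^{3/2}\|z\|}{(1+K\nu_1)(1+K\nu_2)}.$$

It follows that (8) is at least

$$\frac{m_2\|z\|^2}{2}\Big(\frac1\beta-\frac{\beta^3}{1+K\nu_1}\Big).$$

As $\nu_1$ is bounded, $\beta^4\le1+K\nu_1$ for a suitable $K$. $\square$

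**Lemma 3.2** *For $i\neq j$, let $w_i,w_j$ be as in Lemma 2.3, and let $M_{ij},m_{ij}$ be the values of $M,m$ at $(t,x,\nabla w_i,\nabla w_j)$. Then $\operatorname{div}_{t,x}M_{ij}\le C_0\,m_{ij}$, with $C_0\le C$.*

**Proof** — Write $\nu^2=\langle\bar F(p-q),p-q\rangle$, where $\bar F$ is the mean of $F_{pp}$ on the segment $[q,p]$. This shows that for $p\ne q$

$$|m_p|+|m_q|\le C,\qquad |m_t|+|m_x|+|m_p+m_q|\le C|p-q|.$$

Define the symmetric matrix $B(p,q)$ by

$$\langle B(p,q)z,z\rangle=m\langle v_pz,z\rangle+\langle m_p,z\rangle\langle v-F_p(p),z\rangle.$$

Then $|B(p,q)|\le C|p-q|$. Taking $p_1=p+\varepsilon z$ and $p_2=p$ in Lemma 3.1 and letting $\varepsilon\to0$, we get $B(p,q)\ge0$.

Now let $p=\nabla w_i$ and $q=\nabla w_j$. We have $\partial_tp=-F_x(p)-\nabla^2w_i\,F_p(p)$, and likewise for $q$. The chain rule gives

$$\begin{aligned}\operatorname{div}_{t,x}M_{ij}={}&m_t+\operatorname{tr}(mv)_x-\langle m_p,F_x(p)\rangle-\langle m_q,F_x(q)\rangle\\&+\operatorname{tr}\big(B(p,q)\nabla^2w_i\big)+\operatorname{tr}\big(B(q,p)\nabla^2w_j\big).\end{aligned}$$

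The first line on the right is $O(|p-q|)$. Each of the last two terms is at most $(\kappa+1)\operatorname{tr}B\le C|p-q|$. $\square$

Let $S$ be the set of points outside $\Gamma$ with exactly two optimal characteristics. Call their costates $p^\pm$, and put $J=|p^+-p^-|$ and $v=v(p^+,p^-)$. The set $S$ is a $C^2$ hypersurface, and by (7) the vector $(1,v)$ is tangent to it.

Let $\mu$ be the measure $d\mathcal H^{n-1}|_{S_t}\,dt$. For a Lipschitz function $\chi(t,x)$ we denote by $D\chi$ its derivative along $(1,v)$, which exists $\mu$-almost everywhere. Inequalities involving $D$ are understood in this sense.

**Proposition 3.3** *Let $\chi\ge0$ be Lipschitz on $[t_0,t_1]\times\mathbf R^n$, with compact support disjoint from $\Gamma\cup(\{t_0\}\times\Sigma_{t_0})$. Then*

$$\int_{\Sigma_{t_1}}\chi(t_1,\cdot)\,d\mathcal H^{n-1}\le C\int(D\chi)^+\,d\mu.$$

**Proof** — We show that

$$c\int_{\Sigma_{t_1}}\chi(t_1,\cdot)\,d\mathcal H^{n-1}\le\int(D\chi+C_0\chi)\,\frac mJ\,d\mu. \tag{9}$$

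The proposition follows by applying (9) to $e^{-C_0t}\chi$.

Both sides of (9) are linear in $\chi$. By a partition of unity we may suppose that $\chi$ is supported in a neighborhood given by Lemma 2.3. We may also suppose that $\chi$ is smooth, because under mollification the tangential gradients converge weakly-$*$ on each hypersurface $\{w_i=w_j\}$.

Let $\theta$ be smooth and nondecreasing, equal to $0$ on $]-\infty,0]$ and to $1$ on $[\varepsilon,\infty[$. Fix $i$ and put $f_j=w_j-w_i$ for $j\ne i$. With all other indices different from $i$, define

$$Y_i=\sum_jM_{ij}\,\theta'(f_j)\prod_{k\ne j}\theta(f_k).$$

Its time component $Y_i^0$ is nonnegative.

We compute the divergence of $Y_i$. Write $p_j=\nabla w_j$, so that $\nabla_{t,x}f_j=\hat p_j-\hat p_i$. The terms containing $\theta''$ vanish by (7). For a pair $j\ne k$, the coefficient of $\theta'(f_j)\theta'(f_k)\prod_{l\ne j,k}\theta(f_l)$ is

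$$\langle M_{ij},\hat p_k-\hat p_i\rangle+\langle M_{ik},\hat p_j-\hat p_i\rangle=-\langle M_{ij}-M_{ik},\hat p_j-\hat p_k\rangle\le0,$$

by (7) and Lemma 3.1. Lemma 3.2 handles the remaining terms, so $\operatorname{div}_{t,x}Y_i\le C_0Y_i^0$.

On the support of $\chi(t_0,\cdot)$ the minimum of the $w_j$ is attained only once. Thus $Y_i$ vanishes there for small $\varepsilon$, and the divergence theorem gives

$$\int\chi Y_i^0(t_1,x)\,dx\le\iint\big(\langle\nabla_{t,x}\chi,Y_i\rangle+C_0\chi Y_i^0\big)\,dx\,dt. \tag{10}$$

By strict convexity, $\hat p_i,\hat p_j,\hat p_k$ are not collinear. So $\{f_j=f_k=0\}$ has codimension two in space-time. By the coarea formula, the sum over $i$ of the right-hand sides of (10) tends, as $\varepsilon\to0$, to twice the right-hand side of (9).

On the left, $Y_i^0\ge c\,|\nabla\prod_j\theta(f_j)|$. At time $t_1$ this product tends to the indicator of $O_i=\{x\mid f_j(t_1,x)>0\ \forall j\}$. By lower semicontinuity and the structure theorem for sets of finite perimeter [2, Theorems 3.59 and 3.61], the lower limit of the left-hand side of (10) is at least $c\int\chi\,d\mathcal H^{n-1}$, the integral being over the essential boundary of $O_i$.

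At a point of $\Sigma_{t_1}$ every $O_i$ has upper density at most $1/2$, while the $O_i$ together cover almost all nearby points. Hence this point lies in the essential boundary of some $O_i$. Summing over $i$ proves (9). $\square$

## 4 Removing the Conjugate Points

To use Proposition 3.3 we must cut out a ball of radius $r$ at a cost of order $r^{n-1}$. A fixed cut-off function would require a bound on the area of $S$ in the ball. What semiconcavity provides is only a bound weighted by the jump $J$. We shall therefore build cut-offs whose cost also carries a power of $J$.

Fix a smooth radial probability density $\eta$, supported in $B_1(0)$ and positive on $B_{3/4}(0)$. Write $g^R(t,x)=\int g(t,x+Rz)\eta(z)\,dz$. By (6), $\partial_tw^R=-F(t,\cdot,\nabla w)^R$. By semiconcavity, $t\mapsto\nabla w(t,\cdot)$ is continuous in $L^1_{loc}$, so $w^R$ and $\nabla w^R$ are $C^1$. For $0<R\le1$ put

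$$\omega_R(t,x)=R+\operatorname{diam}\,\partial_+w\big(t,B_R(x)\big),\qquad \sigma_R=\frac{w-w^R}{R}+(1+\kappa)R.$$

The function $\omega_R$ is bounded and upper semicontinuous, and $\sigma_R$ is Lipschitz.

**Lemma 4.1 (Riccati Inequality at Scale $R$)** *For $R\le1/2$,*

$$c\,\omega_{R/2}\le\sigma_R\le C\omega_R, \tag{11}$$

$$R\,D\sigma_R\ge c\,\sigma_R^2-C(J^2+R^2), \tag{12}$$

$$\int_{S_t\cap B_R(x)}J\,d\mathcal H^{n-1}\le CR^{n-1}\omega_{2R}(t,x). \tag{13}$$

**Proof** — Take $p\in\partial_+w(t,x)$. The function

$$g(z)=w(t,x)+\langle p,z\rangle+\tfrac\kappa2|z|^2-w(t,x+z)$$

is convex and nonnegative, and $\int g(Rz)\eta(z)\,dz\le R\sigma_R-R^2$. Hence $\sigma_R\ge R$. Moreover, the subgradients of $g$ on $B_{R/2}(0)$ are bounded by $C/R$ times its mean on $B_{3R/4}(0)$, hence by $C\sigma_R$. This gives the first inequality in (11). The second follows from $|w(t,x+z)-w(t,x)-\langle p,z\rangle|\le R\omega_R$ for $|z|\le R$.

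Next let $(t,x)\in S$. Put $p=p^+$, $q(z)=\nabla w(t,x+Rz)$ and $e^2=\int|q-p|^2\eta\,dz$. Semiconcavity at $x+Rz$ gives

$$w(t,x)-w(t,x+Rz)\le-R\langle q(z),z\rangle+\tfrac\kappa2R^2.$$

Since $\int z\eta\,dz=0$, we obtain $0<\sigma_R\le e+CR$.

On $S$ we have $Dw=\langle v,p\rangle-F(t,x,p)$. Therefore

$$R\,D\sigma_R=\int\big[F(t,x+Rz,q)-F(t,x,p)-\langle v,q-p\rangle\big]\eta\,dz.$$

Now $|v-F_p(t,x,p)|\le CJ$, and

$$F(t,x+Rz,q)=F(t,x,q)+R\langle F_x(t,x,p),z\rangle+O(R|q-p|+R^2).$$

The term linear in $z$ has mean zero. By convexity,

$$R\,D\sigma_R\ge\tfrac\lambda2e^2-C(J+R)e-CR^2,$$

and (12) follows.

Finally, $n\kappa-\Delta w(t,\cdot)$ is a nonnegative measure which dominates $J\mathcal H^{n-1}|_{S_t}$. Take $p\in\partial_+w(t,x)$ and a cut-off $\zeta$ between $B_R(x)$ and $B_{2R}(x)$. The integral of $\zeta$ against this measure is $n\kappa\int\zeta+\int\langle\nabla\zeta,\nabla w-p\rangle$, which gives (13). $\square$

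Fix a time $t_1$. A *barrier* is a Lipschitz function $\psi$ with values in $[0,1]$, defined on a time strip. Its *cost* is $\int(D\psi)^-d\mu$ over that strip. Let $h(s)=\min\{1,\max\{s,0\}\}$.

Barriers can be glued. Suppose that $\psi_1$ is defined up to time $t_*$, that $\psi_2$ is defined from $t_*$ on, and that $\psi_1(t_*,\cdot)\le\psi_2(t_*,\cdot)$. Continue $\psi_1$ by

$$\min\{\psi_2(t,x),\ \psi_1(t_*,x)+c_0\operatorname{Lip}(\psi_1)(t-t_*)\}.$$

The second entry has $D\ge0$, since $|v|\le c_0$. So we obtain a barrier which is at most $\psi_2$ after $t_*$, and whose cost is at most the sum of the two costs.

**Lemma 4.2 (Large Oscillation)** *For every $\delta>0$ there are $R_\delta,C_\delta>0$, depending only on $\delta,n,T,H,\ell$, with the following property. If $R\le R_\delta$ and $\omega_R(t_*,x_*)\ge\delta$, there is a barrier on $[t_*,t_1]$ which equals $1$ on $\{t_*\}\times B_R(x_*)$, vanishes for $|x-x_*|>C_\delta R$, and has cost at most $C_\delta R^{n-1}$.*

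**Proof** — Let $\sigma=\sigma_{4R}$. By (11), $\sigma\ge2\alpha$ on $\{t_*\}\times B_R(x_*)$, with $\alpha=c\delta$. By (12), for small $R$ we have $R\,D\sigma\ge b-CJ^2$ wherever $\sigma\ge\alpha$, with $b=c\alpha^2$. Set

$$\Phi=\sigma-\frac{b(t-t_*)}R,\qquad \psi=h\Big(\frac\Phi\alpha-1\Big)\,h\Big(2-\frac{|x-x_*|-c_0(t-t_*)}R\Big).$$

Since $\sigma\le C$, $\psi$ vanishes for $t-t_*\ge CR/b$. Hence it also vanishes for $|x-x_*|>C_\delta R$.

The second factor has $D\ge0$. Where $\Phi\ge\alpha$ we have $\sigma\ge\alpha$, and so $D\Phi\ge-CJ^2/R$. Thus $(D\psi)^-\le C_\delta J/R$. Integrate this by means of (13), over a ball of radius $C_\delta R$ and a time interval of length $CR/b$. $\square$

When the oscillation is small, $F$ is nearly quadratic on the relevant costates. Trajectories then move away from a generalized characteristic at a rate which is only quadratic in the oscillation. Inequality (12) pays for this error.

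**Lemma 4.3 (Barriers for Arbitrary Balls)** *For $r\le c$ and any $(t_*,x_*)$ with $t_*\le t_1$, there is a barrier $\psi$ on $[t_*,t_1]$ which equals $1$ on $\{t_*\}\times B_r(x_*)$ and has cost at most $Cr^{n-1}$. Moreover, $\psi(t_1,\cdot)$ is supported in a ball of radius $Cr$.*

**Proof** — *Step 1: a moving norm.* Let $\gamma$ be a generalized characteristic [1], that is, a solution of

$$\gamma'\in\operatorname{co}F_p\big(t,\gamma,\partial_+w(t,\gamma)\big),\qquad\gamma(t_*)=x_*.$$

It exists because the right-hand side is bounded and upper semicontinuous, with convex compact values [3]. For a small $R$, to be fixed later, set

$$\omega(t)=\omega_{2R}(t,\gamma(t)),\qquad \tilde p(t)=\nabla w^R(t,\gamma(t)),\qquad Q(t)=F_{pp}(t,\gamma(t),\tilde p(t))^{-1}.$$

All supergradients of $w(t,\cdot)$ on $B_R(\gamma(t))$ are within $\omega$ of $\tilde p$. Hence $\gamma'=F_p(t,\gamma,\tilde p)+O(\omega)$. By (6),

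$$\tilde p\,'=\nabla\big[\langle\gamma'(t),\nabla w\rangle-F(t,\cdot,\nabla w)\big]^R(\gamma(t)).$$

By Taylor's formula at $(\gamma,\tilde p)$, the bracket differs from a constant by $O(R+\omega^2)$ on $B_R(\gamma(t))$. This is a commutator estimate of the kind used in [13]. It gives

$$|Q'|\le C(1+\omega^2/R). \tag{14}$$

Let $(t,x)\in S$ with $\xi=x-\gamma(t)$ and $|\xi|\le R$. Put $\bar p=(p^++p^-)/2\in\partial_+w(t,x)$. Expanding $F_p$ at $(\gamma,\tilde p)$ and averaging, we find $q\in\partial_+w(t,\gamma)$ such that

$$v=F_p(t,\gamma,\tilde p)+Q^{-1}(\bar p-\tilde p)+O(|\xi|+\omega^2),$$

$$\gamma'=F_p(t,\gamma,\tilde p)+Q^{-1}(q-\tilde p)+O(\omega^2).$$

Semiconcavity gives $\langle\bar p-q,\xi\rangle\le\kappa|\xi|^2$. Together with (14), this yields

$$D\langle Q\xi,\xi\rangle\le C(|\xi|+\omega^2)|\xi|.$$

Let $N=e^{-C(t-t_*)}\langle Q\xi,\xi\rangle^{1/2}$, with $C$ large. In the tube $\{|\xi|\le R\}$ we then have

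$$DN\le C_1\omega^2,\qquad 4\varepsilon|\xi|\le N\le C|\xi|, \tag{15}$$

where $C_1$ and $\varepsilon>0$ depend only on $n,T,H,\ell$. At points where $\xi=0$, the first inequality holds because $N$ is minimal there.

*Step 2: compensation.* Let $\sigma=\sigma_{6R}$. In the tube, (11) gives $\sigma\ge c\,\omega(t)$. So by (12),

$$R\,D\sigma\ge c_2\omega^2-C_2(J^2+R^2).$$

Put $A=(C_1+1)/c_2$ and $\Theta(t)=\int_{t_*}^t\omega^2$, and define

$$\Phi=\frac{N+\Theta}{R}-A\sigma-AC_2R(t-t_*).$$

By (15), in the tube

$$D\Phi\le AC_2\,J^2/R. \tag{16}$$

Now fix $R$ to be a large constant multiple of $r$, so that $N\le\varepsilon R$ when $|\xi|\le r$. Take $r$ so small that $AC_2RT\le\varepsilon$. Let $\tau\geq t_*$ be the first time at which one of the following holds:

$$\text{(I)}\ \ \tau=t_1,\qquad \text{(II)}\ \ \Theta(\tau)=4\varepsilon R,\qquad \text{(III)}\ \ A\max_{B_R(\gamma(\tau))}\sigma(\tau,\cdot)\ge\varepsilon.$$

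In case (III), (11) gives $\omega_{7R}(\tau,\gamma(\tau))\ge\delta$, with $\delta=c\varepsilon/A$. For small $r$, Lemma 4.2 then applies with radius $7R$. If (III) holds at $\tau=t_*$, that lemma already provides the required barrier.

Otherwise $A\sigma\le\varepsilon$ in the tube for $t\in[t_*,\tau]$. On this interval put $\psi=h(2-\Phi/\varepsilon)$ in the tube, and $\psi=0$ outside it. For $|\xi|=R$ we have $\Phi\ge4\varepsilon-\varepsilon-\varepsilon=2\varepsilon$, so $\psi$ is Lipschitz. On $\{t_*\}\times B_r(x_*)$ we have $\Phi\le\varepsilon$, so $\psi=1$ there.

In the tube $J\le\omega(t)$. By (16) and (13), the cost on $[t_*,\tau]$ is at most

$$\frac CR\int_{t_*}^\tau\omega(t)\int_{S_t\cap B_R(\gamma(t))}J\,d\mathcal H^{n-1}\,dt\le CR^{n-2}\Theta(\tau)\le CR^{n-1}.$$

In case (I) we are done. In case (II), $\Phi(\tau,\cdot)\ge2\varepsilon$, so $\psi(\tau,\cdot)=0$ and we continue by zero. In case (III) we glue $\psi$ to the barrier of Lemma 4.2. $\square$

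**Proof of Theorem 2.2** — In reversed time, the times $s,t$ of the statement become $t_0\le t_1$, and

$$\mathcal C=\{(t,x)\mid t_0\le t\le t_1,\ |x-a|\le r+c_0(t_1-t)\}.$$

By Lemma 2.3, the set $Z=\mathcal C\cap\big(\Gamma\cup(\{t_0\}\times\Sigma_{t_0})\big)$ is compact. We may assume $\mathcal H^{n-1}(Z)<\infty$.

The part of $\Sigma_{t_1}\cap\{|x-a|<r\}$ lying in $\Gamma_{t_1}$ has measure at most $\mathcal H^{n-1}(Z)$. The rest is covered by countably many $C^2$ hypersurfaces. It is therefore enough to prove $\mathcal H^{n-1}(E)\le C\mathcal H^{n-1}(Z)$ when $E$ is a subset of this rest which is a finite disjoint union of compact sets, each contained in one hypersurface. For such a set $E$, every sufficiently small ball satisfies

$$\mathcal H^{n-1}(E\cap B_R(x))\le C(n)R^{n-1}. \tag{17}$$

Given a small $\epsilon>0$, cover $Z$ by finitely many open space-time balls, with centers $(s_k,x_k)\in Z$ and radii $r_k<\epsilon$, such that

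$$\sum_kr_k^{n-1}\le C\,\mathcal H^{n-1}(Z)+\epsilon.$$

For $t_0\le t\le s_k':=\min\{s_k+r_k,t_1\}$ put

$$\psi_k(t,x)=h\Big(2+\frac{c_0(t-s_k+r_k)-|x-x_k|}{r_k}\Big).$$

This barrier equals $1$ on the $k$-th ball and has zero cost. At time $s_k'$ it is supported in a ball of radius $Cr_k$. Glue it to a barrier given by Lemma 4.3. The resulting $\psi_k$ has cost at most $Cr_k^{n-1}$, and $\psi_k(t_1,\cdot)$ is supported in a ball of radius $Cr_k$.

Let $\zeta=h\big(\Lambda(r+c_0(t_1-t)-|x-a|)\big)$, with $\Lambda$ so large that $\zeta(t_1,\cdot)=1$ on $E$. Then $\zeta$ is supported in $\mathcal C$ and $D\zeta\le0$. The function $\chi=\zeta\prod_k(1-\psi_k)$ is admissible in Proposition 3.3, and $(D\chi)^+\le\sum_k(D\psi_k)^-$. At time $t_1$ it equals $1$ on $E$ outside the supports of the $\psi_k$. By that proposition and (17),

$$\mathcal H^{n-1}(E)\le\int_{\Sigma_{t_1}}\chi\,d\mathcal H^{n-1}+\sum_k\mathcal H^{n-1}\big(E\cap\operatorname{supp}\psi_k(t_1,\cdot)\big)\le C\sum_kr_k^{n-1}.$$

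Let $\epsilon\to0$. $\square$

## 5 Absence of Shocks and Smoothness of the Value Function

We return to the original direction of time. Fix $t_0\in[0,T[$, and let $\Sigma',\Gamma'$ be the parts of $\Sigma,\Gamma$ in $]t_0,T]\times\mathbf R^n$.

**Theorem 5.1 (Two Thresholds)** *Assume H₁)–H₄).*

*i) If $\mathcal H^{n-1}(\Gamma')=0$, then $\Sigma'\subset\Gamma'$, and $V$ is $C^2$ on $(]t_0,T]\times\mathbf R^n)\setminus\Gamma'$.*

*ii) If $n\ge2$ and $\mathcal H^1(\Gamma')=0$, then $\Sigma'=\Gamma'=\emptyset$. Moreover, every characteristic is optimal on $[t,T]$ for all $t>t_0$, equation (4) has a solution on $]t_0,T]$ along each of them, and system (2) has no shock in $]t_0,T]$.*

**Proof** — i) By (5), $\mathcal H^{n-1}(\Sigma_t)=0$ for all $t>t_0$. Suppose that $(t,x)\in\Sigma'\setminus\Gamma'$. Near $x$, $V(t,\cdot)$ is the minimum of at least two $C^2$ functions, which agree at $x$ and have distinct gradients.

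Choose a direction $z$ in which their derivatives are all different. For small $\epsilon$, the minimum is attained near $x+\epsilon z$ by one index only, and near $x-\epsilon z$ by another index only. So every segment close to $[x-\epsilon z,x+\epsilon z]$ and parallel to it meets $\Sigma_t$. This forces $\mathcal H^{n-1}(\Sigma_t)>0$, a contradiction. The smoothness now follows from Lemma 2.3.

ii) Since $n-1\ge1$, part i) applies. The projection of $\Gamma'$ on the time axis has measure zero. So there are times $t>t_0$, arbitrarily close to $t_0$, with $\Gamma_t=\Sigma_t=\emptyset$.

For such a $t$, consider the set of $y$ whose characteristic is optimal on $[t,T]$. It is nonempty and closed. It is also open, because near each $(t,x)$ the representation of Lemma 2.3 has a single term. Hence it is all of $\mathbf R^n$. Fact b) of section 2 gives the remaining assertions. $\square$

If conjugate points are counted by their characteristics rather than by their positions, the exponent is always $n-1$.

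**Corollary 5.2** *Assume H₁)–H₄) and that (2) has a shock in $]t_0,T]$. Let $G$ be the set of $(t,y)$, with $t>t_0$, such that the characteristic ending at $y$ is optimal on $[t,T]$ and $t$ is conjugate along it. Then $\mathcal H^{n-1}(G)>0$.*

**Proof** — The $C^1$ map $\pi(t,y)=(t,x(t,y))$ sends $G$ onto $\Gamma'$. If $\mathcal H^{n-1}(G)=0$, then $\mathcal H^{n-1}(\Gamma')=0$, and so $\Sigma'\subset\Gamma'$.

Choose $t'>t_0$ smaller than the time of the shock. By b), the open set $O$ of those $y$ whose characteristic is not optimal on $[t',T]$ is nonempty. For $y\in O$, let $[\tau(y),T]$ be the largest interval on which this characteristic is optimal. By Lemma 2.3, $\pi(\tau(y),y)\in\Sigma'\cup\Gamma'=\Gamma'$.

Thus each point $(\tau(y),y)$ either lies in $G$, or lies in $\pi^{-1}(\Gamma')$ and has a neighborhood on which $\pi$ is a diffeomorphism. Both kinds of points form $\mathcal H^n$-null sets. But together they project onto $O$, a contradiction. $\square$

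**Example** — Let $H=|p|^2/2$, $T>1$ and $1\le k\le n$. Write $y=(y_1,y_2)\in\mathbf R^k\times\mathbf R^{n-k}$, and take $\varphi(y)=-\sqrt{1+|y_1|^2}$. With $\theta=T-t$, the characteristics are

$$x_1=y_1\Big(1-\frac\theta{\sqrt{1+|y_1|^2}}\Big),\qquad x_2=y_2.$$

If $x_1\ne0$, an optimal $y_1$ is a positive multiple of $x_1$. The function $r\mapsto r(1-\theta/\sqrt{1+r^2})$ has a positive derivative wherever it is positive. So the optimal characteristic is unique and not conjugate.

If $x_1=0$ and $\theta\le1$, the optimal point is $y_1=0$, and it is conjugate exactly when $\theta=1$. If $x_1=0$ and $\theta>1$, the optimal points form the sphere $|y_1|^2=\theta^2-1$. They are conjugate exactly when $k\ge2$. Therefore

$$\Sigma=\{t<T-1,\ x_1=0\},\qquad \Gamma=\begin{cases}\{t=T-1,\ x_1=0\}&\text{if }k=1,\\ \{t\le T-1,\ x_1=0\}&\text{if }k\ge2.\end{cases}$$

For $k=1$, $\Gamma$ has dimension $n-1$ and $\Sigma\cap\Gamma=\emptyset$. So the exponent $n-1$ cannot be increased in Theorem 5.1 i), in Corollary 5.2, or on the right-hand side of (5). Also $\Gamma_t=\emptyset$ for $t<T-1$, so $\Gamma$ cannot be replaced in (5) by its section at time $t$.

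For $k=n\ge2$, shocks occur although $\Gamma$ is a segment. So the exponent $1$ in Theorem 5.1 ii) cannot be increased either. $\square$
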